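# Subdifferential Sum Rules and Almost Smooth Approximation in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We determine which locally Lipschitzian functions obey the sum rule for the subdifferential formed by weak-star limits of Fréchet ε-subgradients. On a separable Banach space, both $\varphi$ and $-\varphi$ obey this rule with every lower semicontinuous summand if and only if, for every $\varepsilon>0$, the function $\varphi$ is a uniform limit of functions that are locally linear up to an $\varepsilon$-Lipschitzian error. The same criterion, imposed on all separable subspaces, is valid in weakly compactly generated spaces. It is valid in every Banach space when bounded nets replace sequences in the limiting construction. Examples show that the approximating functions cannot always be taken $C^1$, and that sequences do not suffice in general.

*Keywords:* Limiting subdifferential, sum rule, non-Asplund spaces, smooth approximation, rough functions, Perron's method

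*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 46B20, 46G05

## 1. Introduction

The limiting Fréchet subdifferential $\partial$ is defined on every Banach space, but its calculus depends on the space. The central formula of this calculus is the *sum rule*
$$\partial(\varphi+\psi)(\bar x)\subset\partial\varphi(\bar x)+\partial\psi(\bar x),\tag{1.1}$$
where $\varphi$ is locally Lipschitzian and $\psi$ is lower semicontinuous (l.s.c.). It holds for all such pairs exactly when the space is Asplund; see Fabian [7], Mordukhovich-Shao [17], and the book [15]. This excludes $C$, $L^1$, and $L^\infty$.

With these spaces in view, Mordukhovich and Shao [16] placed the assumptions on the functions instead. They proved (1.1), as an equality, in any Banach space when $\varphi$ is strictly differentiable, and they derived further rules under similar hypotheses. Their work raises the question studied here: *on a given Banach space, which functions $\varphi$ satisfy the sum rule with every $\psi$?*

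Other extensions beyond Asplund spaces change the subdifferential. This is the case for Ioffe's approximate subdifferential [10] and for the construction of Fabian-Loewen-Mordukhovich [8] in Asplund generated spaces. The closest results about individual functions known to us are due to Tang [18, 19] and concern *convex* functions. In separable spaces they relate approximation by Fréchet smooth convex functions to separability of the range of the subdifferential. Without convexity, approximability no longer forces differentiability. For instance, the Lipschitzian function
$$x\mapsto\sum_n2^{-n}\sin(2^nx_n)\quad\text{on }\ell_1\tag{1.2}$$
is a uniform limit of $C^\infty$ functions and is nowhere Fréchet differentiable.

We show that the sum rule is governed by approximability. Call a function *$\varepsilon$-smooth* if near each point it differs from a continuous linear functional by a function with Lipschitz constant less than $\varepsilon$. For separable spaces our main result, Theorem 4.3, states that *a locally Lipschitzian function and its negative both satisfy (1.1), at all points and with all l.s.c. $\psi$, if and only if the function is a uniform limit of $\varepsilon$-smooth functions for every $\varepsilon>0$.* The same property is equivalent to the basic necessary optimality condition for linear perturbations of $\pm\varphi$ over arbitrary closed sets. In nonseparable spaces the approximation is required on separable subspaces, and outside weakly compactly generated (WCG) spaces we use bounded nets of subgradients. Theorem 4.2 gives the criterion for a single sign.

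Read in the other direction, the result concerns smooth approximation. It has been known since Kurzweil [13], Bonic-Frampton [1], and Leach-Whitfield [14] that "rough" functions, such as the norm of $\ell_1$, obstruct smooth approximation. We prove that, for $\varepsilon$-smooth approximation of an individual locally Lipschitzian function on a separable space, they are the only obstruction. The proof adapts Perron's method from the theory of viscosity solutions [11]. Its main step is a local modification of minorants that requires no smooth bump function.

Section 2 contains the definitions and elementary approximation facts. Section 3 establishes the duality between rough majorants and $\varepsilon$-smooth minorants. Section 4 is devoted to sum rules, and Section 5 to further calculus and examples.

All spaces are real Banach spaces and all subspaces are closed. We write $B_r(x)$ for the closed ball, $\iota_\Omega$ for the indicator function of $\Omega$, and $\|x^*\|_F$ for the norm of the restriction of $x^*$ to a subspace $F$. The infimum of the Lipschitz constants of $h$ on neighborhoods of $x$ is denoted by $\operatorname{lip}h(x)$. A sum of sets is empty if one of its terms is empty.

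We use Ekeland's principle [5] in the following form. If $\theta$ is l.s.c. and bounded below on a complete metric space, $\theta(x)<\infty$, and $\delta>0$, then some point $y$ minimizes $\theta+\delta d(\cdot,y)$ and satisfies $\theta(y)+\delta d(x,y)\le\theta(x)$. We call $y$ a *$\delta$-Ekeland point from $x$*.

## 2. Basic definitions and properties

Let $\psi$ be finite at $x\in X$, let $F$ be a subspace of $X$, and let $\varepsilon\ge0$. Put
$$\hat\partial^F_\varepsilon\psi(x):=\Big\{x^*\in X^*\,\Big|\ \liminf_{u\to0,\ u\in F}\frac{\psi(x+u)-\psi(x)-\langle x^*,u\rangle}{\|u\|}\ge-\varepsilon\Big\}.$$
The elements of $\hat\partial_\varepsilon\psi(x):=\hat\partial^X_\varepsilon\psi(x)$ are the *$\varepsilon$-subgradients* of $\psi$ at $x$.

**Definition 2.1.** Let $\psi$ be l.s.c. around $\bar x$ and finite at $\bar x$.

(i) The set $\partial\psi(\bar x)$ consists of the weak-star limits of sequences $x_k^*\in\hat\partial_{\varepsilon_k}\psi(x_k)$ with $\varepsilon_k\downarrow0$, $x_k\to\bar x$, and $\psi(x_k)\to\psi(\bar x)$.

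(ii) We write $x^*\in\bar\partial\psi(\bar x)$ if there is $M$ such that, for every $\delta>0$ and every finite dimensional $F$, some $y$ and $y^*\in\hat\partial_\delta\psi(y)$ satisfy
$$\|y-\bar x\|<\delta,\quad|\psi(y)-\psi(\bar x)|<\delta,\quad\|y^*\|\le M,\quad\|y^*-x^*\|_F<\delta.$$

(iii) For $\psi$ Lipschitzian around $\bar x$, we write $x^*\in\partial_A\psi(\bar x)$ if, for every $\delta>0$ and every finite dimensional $F$, one has $x^*\in\hat\partial_\delta^F\psi(y)$ for some $y\in B_\delta(\bar x)$.

Here $\partial$ is the subdifferential of [16, (2.5)], $\bar\partial$ is its version with bounded nets, and $\partial_A$ is Ioffe's approximate subdifferential [10]. Clearly $\partial\psi\subset\bar\partial\psi$, and $\bar\partial\psi\subset\partial_A\psi$ in the Lipschitzian case. Moreover,
$$\bar\partial=\partial\quad\text{if }X\text{ is WCG, in particular if }X\text{ is separable}.\tag{2.1}$$
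For separable $X$ this follows from the weak-star metrizability of dual balls. For WCG spaces it follows from a theorem of Borwein-Fitzpatrick [2]: if bounded sets $S_k\subset X^*$ decrease, then every point common to their weak-star closures is the weak-star limit of a sequence $x_k^*\in S_k$.

**Definition 2.2.** Let $U\subset X$ be open and let $\varphi:U\to\mathbb R$ be locally Lipschitzian.

(i) A function $h:U\to\mathbb R$ is *$\varepsilon$-smooth* if for every $x\in U$ there is $x^*\in X^*$ with $\operatorname{lip}(h-x^*)(x)<\varepsilon$.

(ii) The function $\varphi$ is *smoothable* if, for every separable subspace $Y$ and every $\varepsilon>0$, there is an $\varepsilon$-smooth $h$ on $U\cap Y$ with $|h-\varphi|\le\varepsilon$ there.

(iii) The function $\varphi$ is *lower smoothable* if, for every separable subspace $Y$ and every $\varepsilon>0$, each point of $U\cap Y$ has a neighborhood in $Y$ on which $\varphi$ is a pointwise supremum of $\varepsilon$-smooth functions.

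Strict differentiability at $x$ corresponds to $\operatorname{lip}(h-x^*)(x)=0$ in (i).

For an open set $V$, let $\mathcal G_\varepsilon(V)$ be the class of functions that are uniform limits of $\varepsilon$-smooth functions on some neighborhood of each point of $V$. These functions are continuous, and membership in $\mathcal G_\varepsilon(V)$ is a local property.

**Lemma 2.3.** (i) *The maximum and the minimum of two $\varepsilon$-smooth functions on $V$ are uniform limits of $\varepsilon$-smooth functions. Hence $\mathcal G_\varepsilon(V)$ is closed under finite maxima and minima.*

(ii) *If $V$ is separable, then every $g\in\mathcal G_\varepsilon(V)$ is a uniform limit on $V$ of $2\varepsilon$-smooth functions.*

**Proof.** If $G$ is $C^1$ and $\lambda_1,\lambda_2$ are its partial derivatives at $(h_1(x),h_2(x))$, then
$$\operatorname{lip}\big(G(h_1,h_2)-\lambda_1h_1-\lambda_2h_2\big)(x)=0.$$
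For $G(s,t)=k^{-1}\log(e^{ks}+e^{kt})$ the $\lambda_i$ are nonnegative with sum one, so $G(h_1,h_2)$ is $\varepsilon$-smooth. Letting $k\to\pm\infty$ proves (i).

For (ii), cover $V$ by open balls $V_n$ such that $g$ is a uniform limit of $\varepsilon$-smooth functions on the concentric ball $V_n'\subset V$ of triple radius. Take Lipschitzian functions $b_n$ with values in $[0,1]$, equal to $1$ on $V_n$ and to $0$ outside the ball of double radius. The functions $\lambda_n:=b_n\prod_{i<n}(1-b_i)$ form a locally finite partition of unity on $V$. Let $L_n>0$ be a Lipschitz constant of $\lambda_n$.

Given $\gamma>0$, choose $\varepsilon$-smooth $h_n$ on $V_n'$ with $|h_n-g|\le\min\{\gamma,2^{-n}\varepsilon/L_n\}$. Then $h:=\sum\lambda_nh_n$ satisfies $|h-g|\le\gamma$. Near a fixed $x$,
$$h=\sum\lambda_n(x)h_n+\sum(\lambda_n-\lambda_n(x))(h_n-g(x)),$$
where the sums run over finitely many $n$ with $x\in V_n'$. The first sum is $\varepsilon$-smooth near $x$. The second has Lipschitz modulus at $x$ at most $\sum L_n|h_n(x)-g(x)|\le\varepsilon$. □

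By the Lindelöf property, a supremum of continuous functions on a separable metric space is the supremum of a countable subfamily. Thus, for separable $V$, any supremum of members of $\mathcal G_\varepsilon(V)$ is the limit of an increasing sequence in $\mathcal G_\varepsilon(V)$.

**Proposition 2.4.** *A locally Lipschitzian function $\varphi$ is smoothable if and only if $\varphi$ and $-\varphi$ are lower smoothable.*

**Proof.** Necessity follows by adding small constants to the approximating functions. For sufficiency, fix $Y$ and $\varepsilon$. Each point of $U\cap Y$ has an open neighborhood $V$ in $Y$ on which $a_n\uparrow\varphi$ and $b_n\downarrow\varphi$ with $a_n,b_n\in\mathcal G_\varepsilon(V)$. Given $\eta>0$, put
$$\eta_n:=(1-2^{-n})\eta,\qquad c_n:=\min\{a_n,\ b_n-\eta_n\},\qquad c:=\sup_nc_n\le\varphi.$$
For $x\in V$ choose $n$ with $a_n(x)>\varphi(x)-\eta$. Then $c_n(x)>\varphi(x)-\eta$. Since $b_j(x)-\eta_j\downarrow\varphi(x)-\eta$, there is $N$ with $b_N-\eta_N<c_n$ on a neighborhood of $x$. On that neighborhood $c_j<c_n$ for all $j\ge N$.

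Hence $c\in\mathcal G_\varepsilon(V)$ and $|c-\varphi|\le\eta$. As $\eta$ is arbitrary, Lemma 2.3(ii) gives $\varphi\in\mathcal G_{2\varepsilon}(U\cap Y)$. By the same lemma, $\varphi$ is a uniform limit on $U\cap Y$ of $4\varepsilon$-smooth functions. □

## 3. Rough majorants and almost smooth minorants

In this section we identify the obstruction to lower smoothability.

**Definition 3.1.** A function $\psi$, Lipschitzian around $x$, is *rough at $x$* if for some $\varepsilon>0$ one has $\hat\partial_\varepsilon\psi=\emptyset$ on a neighborhood of $x$. It is a *rough majorant of $f$ at $x$* if, in addition, $\psi-f$ has a local minimum at $x$.

By weak-star compactness, roughness at $x$ is equivalent to $\bar\partial\psi(x)=\emptyset$. With $\varepsilon$ as in the definition, roughness survives the addition of a continuous linear functional or of an $\varepsilon/2$-Lipschitzian function.

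The first lemma shows that the mere absence of rough majorants produces subgradients with prescribed values on a finite dimensional subspace. For the use of infimal convolution to transfer subgradients, cf. [6].

**Lemma 3.2.** *Let $f:X\to\mathbb R$ be $L$-Lipschitzian and have no rough majorant at any point of an open set $U$. Let $w:X\to(-\infty,\infty]$ be l.s.c., let $F$ be finite dimensional, and let $q\in X^*$ and $\delta,s>0$ satisfy*
$$w(z+u)-\langle q,u\rangle+\delta\|u\|\ge f(z)\quad\forall z\in X,\ u\in F_s:=F\cap B_s(0).\tag{3.1}$$
*Suppose that $w(z_k)-f(z_k)\to0$ and $\inf_k\operatorname{dist}(z_k,X\setminus U)>0$. Then for large $k$ there are $y_k$ and $y_k^*\in\hat\partial_{5\delta}w(y_k)$ such that*
$$y_k-z_k\to0,\quad w(y_k)-w(z_k)\to0,\quad\|y_k^*\|\le L+1+2\delta,\quad\|y_k^*-q\|_F\le7\delta.$$

**Proof.** For $z,y\in X$ and $u\in F_s$ put
$$G(z,y,u):=w(y)-\langle q,u\rangle+2\delta\|u\|+(L+1)\|y-z-u\|,\qquad g(z):=\inf_{y,u}G(z,y,u).$$
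Applying (3.1) at the point $y-u$, we get
$$G(z,y,u)\ge f(z)+\delta\|u\|+\|y-z-u\|.\tag{3.2}$$
Thus $f\le g\le w$, and $g$ is $(L+1)$-Lipschitzian.

Let $z_k'$ be a $\delta$-Ekeland point from $z_k$ for $g-f$. Then $z_k'-z_k\to0$, so $z_k'\in U$ for large $k$, and $g+\delta\|\cdot-z_k'\|$ cannot be rough at $z_k'$. Hence there are points $a_k$ with
$$a_k-z_k\to0,\qquad(g-f)(a_k)\to0,\qquad\hat\partial_{2\delta}g(a_k)\neq\emptyset.$$
Pick $y_k^*\in\hat\partial_{2\delta}g(a_k)$. Its norm is at most $L+1+2\delta$.

Choose $t_k\in(0,1/k)$ so small that
$$\Theta_k(z,y,u):=G(z,y,u)-\langle y_k^*,z-a_k\rangle+3\delta\|z-a_k\|\ge g(a_k)$$
on $B_{t_k}(a_k)\times X\times F_s$. Give this set the sum metric. Let $(b_k,y_k,u_k)$ be a $\delta$-Ekeland point for $\Theta_k$ from a point $(a_k,y,u)$ at which $\Theta_k<g(a_k)+\delta t_k$. Then $\|b_k-a_k\|<t_k$ and $G(b_k,y_k,u_k)-f(b_k)\to0$. By (3.2) we obtain $u_k\to0$, $y_k-z_k\to0$, and $w(y_k)-w(z_k)\to0$.

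For large $k$ we can therefore perturb $(b_k,y_k,u_k)$ by $(v,v,0)$ with small $v\in X$, and by $(-v,0,v)$ with small $v\in F$. The first perturbation gives
$$w(y_k+v)-w(y_k)-\langle y_k^*,v\rangle\ge-5\delta\|v\|,$$
and the second gives $\langle y_k^*-q,v\rangle\ge-7\delta\|v\|$. □

**Theorem 3.3.** *Let $f$ be locally Lipschitzian on an open subset $U$ of a Banach space $X$. The following are equivalent:*

(a) *$f$ is lower smoothable.*

(b) *Definition 2.2(iii) holds for $f$ with "$\varepsilon$-smooth functions" replaced by "continuous functions having an $\varepsilon$-subgradient at every point."*

(c) *$f$ has no rough majorant at any point of $U$.*

**Proof.** The implication (a)⇒(b) is obvious.

To prove (b)⇒(c), we use a separable reduction in the spirit of [9]. Suppose that on an open ball $W\subset U$ centered at $x$ a function $\psi$ is $K$-Lipschitzian, $\hat\partial_\varepsilon\psi=\emptyset$, and $\psi-f$ is minimal at $x$.

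Let $B_r(y)\subset W$. The convex envelope $c$ of $v\mapsto\psi(y+v)$ on $B_r(0)$ is bounded, so it has a subgradient $y^*$ at $0$. An $\varepsilon$-Ekeland point $v$ from $0$ for $\psi(y+\cdot)-y^*$ on $B_r(0)$ cannot be interior. Therefore
$$c(0)\le\psi(y+v)-\langle y^*,v\rangle\le\psi(y)-\varepsilon r.$$
So we may fix a finite set $E(y,r)=\{v_i\}\subset B_r(0)$ and convex weights $\lambda_i$ with
$$\sum\lambda_iv_i=0,\qquad\sum\lambda_i\psi(y+v_i)<\psi(y)-\tfrac34\varepsilon r.\tag{3.3}$$

Let $D\ni x$ be a countable $\mathbb Q$-linear space that contains $E(y,r)$ whenever $y\in D$, $r$ is rational, and $B_r(y)\subset W$. Let $Y$ be its closure. For $y\in W\cap Y$ and small rational $r$, apply (3.3) at a point of $D$ within $\min\{r,\varepsilon r/(8K)\}$ of $y$. This gives $v_i\in Y\cap B_r(0)$ with $\sum\lambda_iv_i=0$ and $\sum\lambda_i\psi(y+v_i)<\psi(y)-\varepsilon r/2$. Consequently $\hat\partial_{\varepsilon/4}(\psi|_Y)=\emptyset$ on $W\cap Y$.

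By (b), around a small ball $B_r(x)\cap Y\subset W$ there is a continuous $h\le f$ with $h(x)>f(x)-\varepsilon r/8$ that has $\varepsilon/8$-subgradients everywhere. An $\varepsilon/8$-Ekeland point $y$ from $x$ for $\psi-h$ on this ball is interior. Then $\hat\partial_{\varepsilon/8}h(y)\subset\hat\partial_{\varepsilon/4}(\psi|_Y)(y)$, a contradiction.

It remains to prove (c)⇒(a). Fix a separable subspace $Y\ne\{0\}$, a point $x_0\in U\cap Y$, and $\varepsilon>0$. Shrink $U$ to an open ball of radius $R$ about $x_0$ on which $f$ is $L$-Lipschitzian, and extend $f$ to $X$ with the same constant. On $Y$ define
$$m:=f(x_0)-2LR,\qquad p(y):=m+3L\|y-x_0\|,\qquad g:=\max\{f,p\}.$$
Then $g=f$ on $B_{R/2}(x_0)\cap Y$, $g=p$ outside $U$, and $0\le g-p\le2LR$. Consider the envelope
$$e:=\sup\{h\in\mathcal G_\varepsilon(Y)\mid h\le g\}.$$
It is l.s.c., and $p\le e\le g$ because $p$ is a supremum of continuous affine functions. Choose $h_n\in\mathcal G_\varepsilon(Y)$ with $m\le h_n\uparrow e$. By Lemma 2.3(ii), it suffices to show that $e=g$.

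*Step 1: if $e(x)<g(x)$, then $\hat\partial_{\varepsilon/4}e(x)=\emptyset$.* In this step we work in $Y$. Suppose that $x^*\in\hat\partial_{\varepsilon/4}e(x)$. For small $r>0$ we have $e(y)\ge e(x)+\langle x^*,y-x\rangle-\varepsilon r/3$ on $B_r(x)$. After decreasing $r$, the $\varepsilon$-smooth function
$$\ell(y):=e(x)+\frac{\varepsilon r}6+\langle x^*,y-x\rangle-\frac{2\varepsilon}3\|y-x\|$$
satisfies $\ell\le g$ on $B_r(x)$ and $\ell<e$ on the boundary sphere $S$. We shall extend $\ell$ from $B_r(x)$ to a minorant of $g$ in $\mathcal G_\varepsilon(Y)$. The difficulty is that no single $h_n$ need exceed $\ell$ on all of $S$.

Take unit functionals $y_i^*$ with $\|y\|=\sup_i|\langle y_i^*,y\rangle|$ on $Y$, and put
$$N_n(y):=(1-2^{-n})\max_{i\le n}|\langle y_i^*,y-x\rangle|.$$
Then $N_n\uparrow\|\cdot-x\|$ and $r-N_n\ge2^{-n}r$ on $S$. Choose $A_n>0$ so large that
$$a_n:=m+A_n(r-N_n)>\ell\quad\text{on }S.$$
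Each $a_n$ is a finite minimum of affine functions, so it belongs to $\mathcal G_\varepsilon(Y)$. Define
$$H:=\ell\ \text{ on }B_r(x),\qquad H:=\min\Big\{\ell,\ \inf_j\max\{h_j,a_j\}\Big\}\ \text{ outside }B_r(x).$$

If $y\notin B_r(x)$, then for some $n$ we have $N_n>r$ near $y$. There $a_j<m$ and $\max\{h_j,a_j\}=h_j\ge h_n$ for all $j\ge n$. So near $y$ the infimum is a minimum over $j\le n$, and $H\le h_n\le g$.

If $y\in S$, choose $n$ with $h_n(y)>\ell(y)$. Near $y$ the finitely many functions $a_1,\dots,a_{n-1},h_n$ all exceed $\ell$. Hence $\max\{h_j,a_j\}>\ell$ there for every $j$, and $H=\ell$ on a whole neighborhood of $y$.

Thus $H\in\mathcal G_\varepsilon(Y)$ and $H\le g$, while $H(x)>e(x)$. This contradicts the definition of $e$.

*Step 2: $e=g$.* Otherwise, Ekeland's principle for the bounded l.s.c. function $e-g$ gives a point $\bar y$ with $e(\bar y)<g(\bar y)$ such that
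$$w:=e+\frac\varepsilon8\|\cdot-\bar y\|+(g-e)(\bar y)\ge g\quad\text{on }Y.$$
Since $g(\bar y)>p(\bar y)$, we have $\bar y\in U$ and $w(\bar y)=g(\bar y)=f(\bar y)$. Put $w=\infty$ off $Y$ and apply Lemma 3.2 with $F=\{0\}$, $\delta=\varepsilon/40$, and $z_k=\bar y$. We obtain $y_k\to\bar y$ in $Y$ with $e(y_k)\to e(\bar y)$ and $\hat\partial_{\varepsilon/4}e(y_k)\ne\emptyset$. For large $k$ one has $e(y_k)<g(y_k)$, contrary to Step 1. □

**Corollary 3.4.** *Among locally Lipschitzian functions, lower smoothability is preserved by translations, finite minima, and locally uniform limits.*

**Proof.** For translations use Theorem 3.3(c). For minima use the definition and Lemma 2.3(i). Finally, let $f_n\to f$ uniformly on $B_r(x)$. Suppose that on this ball $\psi$ is Lipschitzian, $\hat\partial_\varepsilon\psi=\emptyset$, and $\psi-f$ is minimal at $x$. If $|f_n-f|<\varepsilon r/4$, then an $\varepsilon/2$-Ekeland point $y$ from $x$ for $\psi-f_n$ is interior. So $\psi+\frac\varepsilon2\|\cdot-y\|$ is a rough majorant of $f_n$ at $y$, and Theorem 3.3 applies. □

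## 4. Sum rules

Throughout this section $X$ is an arbitrary Banach space and $\varphi$ is locally Lipschitzian on an open set $U\subset X$. The two halves of smoothability play different roles: one supplies subgradients of $\varphi$, and the other supplies subgradients of the second summand.

**Theorem 4.1.** *Let $\bar x\in U$.*

(i) *If $\varphi$ is lower smoothable, then $\bar\partial\varphi(\bar x)=\partial_A\varphi(\bar x)$.*

(ii) *If $-\varphi$ is lower smoothable and $\psi$ is finite at $\bar x$ and l.s.c. around it, then*
$$\bar\partial(\varphi+\psi)(\bar x)\subset\partial_A\varphi(\bar x)+\bar\partial\psi(\bar x).$$

**Proof.** After shrinking $U$ and extending $\varphi$, we may assume that $\varphi$ is $L$-Lipschitzian on $X$, and that $\psi$ is l.s.c. and bounded below on $U$. Fix a finite dimensional $F$ and $\delta\in(0,1)$ with $B_\delta(\bar x)\subset U$.

To prove (i), take $x^*\in\partial_A\varphi(\bar x)$ and $y\in B_\delta(\bar x)$ with $x^*\in\hat\partial^F_\delta\varphi(y)$. For small $s$ we have $B_{2s}(y)\subset U$, and the function
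$$f(z):=\min_{u\in F_s}\big[\varphi(z+u)-\langle x^*,u\rangle+2\delta\|u\|\big]$$
satisfies $f(y)=\varphi(y)$. It is $L$-Lipschitzian and is a uniform limit of minima over finite subsets of $F_s$. By Corollary 3.4 it is lower smoothable near $y$.

Apply Lemma 3.2 with $w=\varphi$, $q=x^*$, $z_k=y$, and $2\delta$ in place of $\delta$. At points arbitrarily close to $y$ we obtain $10\delta$-subgradients $y^*$ of $\varphi$ with $\|y^*\|\le L+5$ and $\|y^*-x^*\|_F\le14\delta$. Hence $x^*\in\bar\partial\varphi(\bar x)$. The opposite inclusion always holds.

To prove (ii), take $x^*\in\bar\partial(\varphi+\psi)(\bar x)$, with a bound $M$ as in Definition 2.1. Choose $x$ and $v^*\in\hat\partial_\delta(\varphi+\psi)(x)$ such that
$$\|x-\bar x\|<\delta,\quad|\psi(x)-\psi(\bar x)|<\delta,\quad\|v^*\|\le M,\quad\|v^*-x^*\|_F<\delta.$$
For small $r\in(0,\delta)$ we have $B_{2r}(x)\subset U$. Define $w:=\psi-\langle v^*,\cdot-x\rangle+3\delta\|\cdot-x\|$ on $B_r(x)$ and $w:=\infty$ elsewhere. If $r$ is small enough, then
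$$(\varphi+w)(y)\ge(\varphi+w)(x)+\delta\|y-x\|\quad\forall y\in X.\tag{4.1}$$

The marginal function
$$\mu(a):=\inf_{y\in X}[\varphi(y+a)+w(y)],\qquad a\in F,$$
is finite and $L$-Lipschitzian. By (4.1), every minimizing sequence $z_k$ for $\mu(a)$ satisfies
$$\delta\|z_k-x\|\le(\varphi+w)(z_k)-(\varphi+w)(x)\le2L\|a\|+o(1).$$
By Rademacher's theorem, $\mu$ has points of differentiability arbitrarily close to $0$. Fix such a point $a$ and a minimizing sequence for which
$$\|a\|<r/2,\qquad\|z_k-x\|<r/2,\qquad|\psi(z_k)-\psi(x)|<\delta/2.$$
Let $p\in X^*$ extend $\mu'(a)$. For some $s>0$,
$$\varphi(y+a+u)+w(y)-\langle p,u\rangle+\delta\|u\|\ge\mu(a)\quad\forall y\in X,\ u\in F_s.\tag{4.2}$$

We use (4.2) twice. First, let $u_k$ minimize $\varphi(z_k+a+u)-\langle p,u\rangle+2\delta\|u\|$ on $F_s$. Comparison with $u=0$ and (4.2) give
$$\delta\|u_k\|\le\varphi(z_k+a)+w(z_k)-\mu(a)\to0.$$
So for large $k$ the point $u_k$ is interior to $F_s$, and
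$$p\in\hat\partial^F_{2\delta}\varphi(x')\quad\text{with }x':=z_k+a+u_k\in B_{2\delta}(\bar x).\tag{4.3}$$

Second, replace $(y,u)$ by $(z+u,-u)$ in (4.2). This gives (3.1) with $q=-p$ and $f(z)=\mu(a)-\varphi(z+a)$. By Theorem 3.3, this $f$ has no rough majorants in $U-a\supset B_{3r/2}(x)$. Lemma 3.2 provides an interior point $y$ of $B_r(x)$ and $w^*\in\hat\partial_{5\delta}w(y)$ with
$$|\psi(y)-\psi(x)|<\delta,\qquad\|w^*\|\le L+3,\qquad\|w^*+p\|_F\le7\delta.$$
Put $y^*:=w^*+v^*$. Then $\|x^*-y^*-p\|_F\le8\delta$, so (4.3) and the definition of $w$ yield
$$y^*\in\hat\partial_{8\delta}\psi(y),\qquad\|y^*\|\le M+L+3,\qquad x^*-y^*\in\hat\partial^F_{10\delta}\varphi(x').$$
Here $\|y-\bar x\|<2\delta$ and $|\psi(y)-\psi(\bar x)|<2\delta$.

As $F$ increases and $\delta\downarrow0$, the functionals $y^*$ form a bounded net. Any weak-star cluster point $\bar y^*$ of this net satisfies $\bar y^*\in\bar\partial\psi(\bar x)$ and $x^*-\bar y^*\in\partial_A\varphi(\bar x)$. □

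We say that $\varphi$ *obeys the sum rule* if
$$\bar\partial(\varphi+\psi)(\bar x)\subset\bar\partial\varphi(\bar x)+\bar\partial\psi(\bar x)\tag{4.4}$$
for every $\bar x\in U$ and every $\psi$ finite at $\bar x$ and l.s.c. around it. In WCG spaces (4.4) is exactly (1.1).

**Theorem 4.2.** *The function $\varphi$ obeys the sum rule if and only if $-\varphi$ is lower smoothable and $\bar\partial\varphi=\partial_A\varphi$ on $U$.*

**Proof.** Sufficiency is Theorem 4.1(ii). Conversely, assume (4.4). If $\psi$ were a rough majorant of $-\varphi$ at $\bar x$, the left side of (4.4) would contain $0$ and the right side would be empty. So $-\varphi$ is lower smoothable by Theorem 3.3.

Let $x^*\in\partial_A\varphi(\bar x)$. Given a finite dimensional $F$ and small $\delta$, take $y\in B_\delta(\bar x)$ with $x^*\in\hat\partial_\delta^F\varphi(y)$, and put
$$\psi:=\iota_{y+F}-x^*+2\delta\|\cdot-y\|.$$
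Then $\varphi+\psi$ has a local minimum at $y$, and every $z^*\in\bar\partial\psi(y)$ satisfies $\|z^*+x^*\|_F\le2\delta$. By (4.4), some $y^*\in\bar\partial\varphi(y)$ has $\|y^*-x^*\|_F\le2\delta$. Approximating $y^*$ on $F$ by $\delta$-subgradients at points near $y$, we get $x^*\in\bar\partial\varphi(\bar x)$. □

Now we come to the main result.

**Theorem 4.3.** *Let $\varphi$ be locally Lipschitzian on an open subset $U$ of a Banach space $X$. The following are equivalent:*

(a) *$\varphi$ is smoothable.*

(b) *Both $\varphi$ and $-\varphi$ obey the sum rule (4.4).*

(c) *For $\sigma=\pm1$, every closed $\Omega\subset X$, and every $x^*\in X^*$, each local minimizer $\bar x\in U$ of $\sigma\varphi-x^*$ on $\Omega$ satisfies*
$$x^*\in\bar\partial(\sigma\varphi)(\bar x)+\bar\partial\iota_\Omega(\bar x).$$

(d) *If $\psi$ is Lipschitzian around $\bar x\in U$ and $\psi+\varphi$ or $\psi-\varphi$ has a local minimum at $\bar x$, then $\bar\partial\psi(\bar x)\ne\emptyset$.*

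*If $X$ is WCG, the equivalence holds with the sequential subdifferential $\partial$ in place of $\bar\partial$. In every Banach space, each of* (b)–(d) *stated for $\partial$ implies* (a).

**Proof.** Proposition 2.4 and Theorem 4.1 give (a)⇒(b). Since $0$ is a subgradient at a local minimizer, (b) implies (c) and (d). Condition (d) says that neither $\varphi$ nor $-\varphi$ has a rough majorant. So (d)⇒(a) by Theorem 3.3 and Proposition 2.4.

To prove (c)⇒(d), suppose that $\psi$ is rough at $\bar x$ and $\psi+\sigma\varphi$ has a local minimum there. Take $x^*$ with $\|x^*\|>\operatorname{lip}\varphi(\bar x)$ and put $\theta:=\psi+x^*$. Around some ball $B_r(\bar x)$, the function $\theta$ is $K$-Lipschitzian and $\hat\partial_\varepsilon\theta=\emptyset$. The point $\bar x$ is a local minimizer of $\sigma\varphi-x^*=(\psi+\sigma\varphi)-\theta$ on
$$\Omega:=\{y\in B_r(\bar x)\mid\theta(y)\le\theta(\bar x)\}.$$
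We show that $\bar\partial\iota_\Omega(\bar x)=\{0\}$. Then (c) gives $x^*\in\bar\partial(\sigma\varphi)(\bar x)$, contrary to the choice of $x^*$.

Let $\delta:=\min\{1/8,\varepsilon/(16K)\}$. Suppose that $y\in\Omega$, $\|y-\bar x\|<r$, and $\hat\partial_\delta\iota_\Omega(y)$ contains a unit functional $y^*$. Choose $v$ with $\|v\|\le2$ and $\langle y^*,v\rangle=1$. For $z$ near $y$ put
$$t(z):=2\max\{0,\ 2\delta\|z-y\|-\langle y^*,z-y\rangle\}.$$
If $t$ slightly exceeds $t(z)$, then $\langle y^*,z+tv-y\rangle>2\delta\|z+tv-y\|$. Hence $z+tv\notin\Omega$, and so $\theta(z+tv)>\theta(y)$. It follows that
$$\theta(z)\ge\theta(y)-2Kt(z)\ge\theta(y)-\frac\varepsilon2\|z-y\|+4K\min\{0,\langle y^*,z-y\rangle\}.$$
Thus a minimum of two affine functions has a rough majorant, which contradicts Theorem 3.3 and Corollary 3.4. By scaling, all elements of $\hat\partial_\gamma\iota_\Omega(y)$ have norm at most $\gamma/\delta$ for $y$ near $\bar x$. This proves $\bar\partial\iota_\Omega(\bar x)=\{0\}$.

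The statement for WCG spaces follows from (2.1). In general, (b) for $\partial$ implies (d) for $\partial$. Since $\partial\subset\bar\partial$, conditions (c) and (d) for $\partial$ imply the same conditions for $\bar\partial$. □

## 5. Other calculus rules and examples

We first describe some smoothable functions and some operations that preserve the class.

**Proposition 5.1.** *A locally Lipschitzian function $\varphi$ is smoothable in each of the following cases:*

(a) *$X$ is Asplund.*

(b) *$\varphi$ is locally a uniform limit of Fréchet differentiable functions.*

(c) *The restriction of $\varphi$ to some ball around each point is weakly continuous.*

(d) *$\varphi=g\circ\Phi$, where $\Phi$ is a $C^1$ mapping into a Banach space and $g$ is smoothable.*

(e) *$\varphi=g(\varphi_1,\dots,\varphi_n)$, where $g$ is locally Lipschitzian on $\mathbb R^n$ and the $\varphi_i$ are smoothable.*

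**Proof.** In case (a), Lipschitzian functions are densely Fréchet subdifferentiable [7], so there are no rough functions. Case (b) follows from Theorem 3.3(b) and Proposition 2.4.

In case (c), work on a ball where $\varphi$ is bounded and weakly continuous. For each $x$ in this ball and each $\gamma>0$, the function $\varphi$ has a minorant there of the form $\varphi(x)-\gamma-\max_{i\le n}|\langle x_i^*,\cdot-x\rangle|$. The same is true of $-\varphi$. Apply Lemma 2.3(i) and Proposition 2.4.

In case (d), $\Phi$ maps separable sets into separable subspaces. If $h$ is $\varepsilon$-smooth, then $h\circ\Phi$ is $K\varepsilon$-smooth wherever $\|\Phi'\|<K$. In case (e), mollify $g$ locally to get $C^1$ approximations with partial derivatives bounded by a fixed $K>0$. Their compositions with $\varepsilon$-smooth functions are $nK\varepsilon$-smooth. In both cases $\varphi\in\mathcal G_\varepsilon(U\cap Y)$ for all $\varepsilon$ and all separable $Y$, and Lemma 2.3(ii) applies. □

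In particular, the nowhere Fréchet differentiable function (1.2) satisfies (1.1) with every l.s.c. $\psi$.

**Corollary 5.2.** *Let $X$ and $Z$ be WCG spaces.*

(i) *Let $\Phi=(\varphi_1,\dots,\varphi_n)$ have components smoothable around $\bar x$, let $g$ be locally Lipschitzian on $\mathbb R^n$, and let $\psi$ be finite at $\bar x$ and l.s.c. around it. Then*
$$\partial(g\circ\Phi+\psi)(\bar x)\subset\bigcup_{\lambda\in\partial g(\Phi(\bar x))}\ \sum_{i=1}^n\partial(\lambda_i\varphi_i)(\bar x)+\partial\psi(\bar x).$$

(ii) *Let $\Phi:X\to Z$ be strictly differentiable at $\bar x$ and let $g$ be smoothable around $\Phi(\bar x)$. Then*
$$\partial(g\circ\Phi)(\bar x)\subset\Phi'(\bar x)^*\partial g(\Phi(\bar x)).$$

**Proof.** For locally Lipschitzian functions on Banach spaces, $\partial_A$ satisfies the sum rule. It also satisfies
$$\partial_A(g\circ\Phi)(\bar x)\subset\bigcup\{\partial_A\langle z^*,\Phi\rangle(\bar x)\mid z^*\in\partial_Ag(\Phi(\bar x))\}$$
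when the locally Lipschitzian mapping $\Phi$ has finite dimensional range or is strictly differentiable at $\bar x$; see [10, 12]. By Theorem 4.1(i) and (2.1), $\partial_A=\partial$ for smoothable functions on WCG spaces. This gives (ii). For (i), first separate $\psi$ by Proposition 5.1(e) and Theorem 4.3. □

Assertion (i) covers products, quotients, maxima, and minima. Assertion (ii) places no restriction on $\Phi'(\bar x)$; cf. [16, Theorem 4.3].

The next example shows that $\varepsilon$-smooth functions cannot be replaced by $C^1$ functions in Theorem 4.3, even for separable $X$.

**Example 5.3.** Let $E$ be the $\ell_2$-sum and $Z$ the $\ell_1$-sum of countably many copies of $\ell_1$. Let $X=E\times Z$ with $\|(x,z)\|^2=\|x\|^2+\|z\|^2$. Take unit functionals $a_n$ on $\ell_1$ with $\sup_n|\langle a_n,\cdot\rangle|=\|\cdot\|$, and a sequence $\rho_i>0$ that takes each value $2^{-j}$ infinitely often. Define
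$$\varphi:=\sum_i\varphi_i,\qquad\varphi_i(x,z):=\sup_n\min\big\{\rho_i(|\langle a_n,x_i\rangle|-\rho_i)^+,\ |z_{i,n}|,\ \rho_i^2\big\}.$$
*Then $\varphi$ is smoothable, but no $C^1$ function $h$ satisfies $|h-\varphi|\le1/300$ on the unit ball.*

**Proof.** Since $\varphi_i$ vanishes unless $\|x_i\|>\rho_i$, we have $0\le\varphi_i\le\|x_i\|^2$ and
$$|\varphi_i(x,z)-\varphi_i(x',z')|\le(\|x_i\|+\|x_i'\|)\|x_i-x_i'\|+\|z_i-z_i'\|.$$
So $\varphi$ is Lipschitzian on bounded sets. For $\gamma>0$, the function $\max\{\varphi_i,\gamma\}$ locally depends on finitely many functionals. By Proposition 5.1 and Corollary 3.4, each $\varphi_i$ and each partial sum $S_N$ is smoothable. Hence $\varphi=\sup S_N$ is lower smoothable.

For any $x'\in E$ we also have
$$\varphi(x,z)\le S_N(x,z)+2\sum_{i>N}\|x_i'\|^2+2\|x-x'\|^2,$$
and the right side tends to $\varphi(x,z)$ when $x=x'$. If $x$ and $x'$ range over a ball of radius $\varepsilon/16$, the last term is $\varepsilon/2$-Lipschitzian in $x$. Thus $-\varphi$ is lower smoothable, and $\varphi$ is smoothable.

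Suppose that $h$ exists. Then $(h-\varphi)(0)<\inf_{B_1(0)}(h-\varphi)+1/100$. The Borwein-Preiss principle [3] gives points $p_k\in B_1(0)$, weights $\mu_k\ge0$ with sum one, and a point $\bar p=(\bar x,\bar z)$ with $\|\bar p\|<1$ that minimizes
$$h-\varphi+\Delta/100\ \text{ on }B_1(0),\qquad\Delta:=\sum\mu_k\|\cdot-p_k\|^2.$$
Choose $\rho=2^{-j}$ such that $B_{4\rho}(\bar p)\subset B_1(0)$ and $\|h'-h'(\bar p)\|\le1/4$ on $B_{4\rho}(\bar p)$. Consider large $i$ with $\rho_i=\rho$.

Put $\kappa=\rho/12$. On the ball of radius $3\rho$ in the $i$th summand of $E$, take a $\kappa$-Ekeland point $\xi$ from $0$ for $h(\bar x+\cdot,\bar z)-2\kappa\|\cdot\|$. It is not interior, because $-\|\cdot\|$ has no $1/2$-subgradients on $\ell_1$. Hence $\|\xi\|=3\rho$ and $h(\bar x+\xi,\bar z)\le h(\bar p)+\rho^2/4$.

Since $\|\bar x_i\|<\rho$, some $n$ satisfies $|\langle a_n,\bar x_i+\xi\rangle|\ge2\rho$. Let $\zeta\in Z$ have the single nonzero coordinate $\zeta_{i,n}=\pm\rho^2$, with the sign chosen so that $\langle h'(\bar p),(0,\zeta)\rangle\le0$. On passing from $\bar p$ to $(\bar x+\xi,\bar z+\zeta)$:

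- $h$ increases by at most $\rho^2/2$;
- $\varphi$ increases by at least $\rho^2-\|\bar z_i\|-\|\bar x_i\|^2$;
- $\Delta$ increases by at most $14\rho^2+6\rho\sum_k\mu_k\|\bar x_i-x_{k,i}\|$, where $p_k=(x_k,z_k)$.

The terms depending on $i$ tend to zero as $i\to\infty$. Since $1/2-1+14/100<0$, this contradicts the minimality of $\bar p$. □

The last example shows that the WCG assumption cannot simply be omitted from the sequential form of Theorem 4.3.

**Example 5.4.** Let $X=\mathbb R\times\ell_\infty$. Take $\beta\in C^\infty(\mathbb R)$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Put $s(t)=t\beta(t)$, $t_k=4^{-k}$, $a_k=t_k/4$, and
$$\varphi(t,x):=\sum_ka_k^2\,\beta\Big(\frac{t-t_k}{a_k}\Big)s\Big(\frac{x_k}{a_k^2}\Big),\qquad\theta(t,x):=\sum_ka_k^4\,s\Big(\frac{t-t_k}{a_k^4}\Big)\beta\Big(\frac{x_k}{a_k^3}\Big).$$
Both functions are Lipschitzian and Fréchet differentiable, with zero derivative outside the disjoint strips $|t-t_k|<a_k$. So $\varphi$ is smoothable.

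Let $\psi:=\theta-\varphi$. On the $k$th strip, the derivatives of $\varphi$ and of $\psi$ have the form $(\tau,be_k^*)$, where $e_k^*$ is the coordinate functional. Either $\tau=O(a_k)$ or $|b|=1+O(a_k)$, because $\varphi'=(0,e_k^*)$ wherever $\theta'\ne0$. A sequence $b_je_{k_j}^*$ with $k_j\to\infty$ converges weak-star in $\ell_\infty^*$ only if $b_j\to0$. Therefore $\partial\varphi(0)=\partial\psi(0)=\{0\}$. But $\theta'(t_k,0)=(1,0)$, so $(1,0)\in\partial(\varphi+\psi)(0)$ and (1.1) fails.

**Remark 5.5.** (a) Every non-Asplund space has an equivalent norm whose negative is rough in the sense of Definition 3.1; see [4, 14]. Hence all locally Lipschitzian functions on $X$ are smoothable exactly when $X$ is Asplund.

(b) In Asplund spaces that are not WCG, the sequential rule (1.1) holds by [17], whereas Theorem 4.3 yields only (4.4). Outside WCG spaces we have proved that smoothability is necessary for both $\varphi$ and $-\varphi$ to satisfy (1.1) with every $\psi$, but we have not characterized that property.

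(c) We do not know whether every smoothable function on a separable space is a uniform limit of functions that are Fréchet differentiable everywhere.
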